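# Mother Curves of List Decoders: a Gaussian Representation of Linear Codes over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MAP decoding, a list of fixed size is known to preserve the scaling exponent of linear codes with unbounded minimum distance. This paper studies the mother curve, i.e., the limiting shape of the error probability as the channel parameter crosses the waterfall, for MAP list decoding of linear codes over the binary erasure channel. First, an exact identity is proved. Every code of dimension $k$ admits a norm on $\mathbb R^{2k}$ such that its error probability, with erasure probability $\varepsilon$ and list size $2^l$, is the probability that a standard Gaussian vector with its last $2l$ coordinates set to zero has norm larger than $\sqrt{2\ln(1/\varepsilon)}$. One norm serves all $\varepsilon$ and all $l$. Then, the mother curves are classified. For every scaling exponent $\mu>2$, every rate in $(0,1)$, and every fixed list size, they are exactly the functions $Q\circ g$, where $g$ is concave, nondecreasing, possibly infinite, and equal to $-\infty$ above capacity. Finally, it is shown that a fixed list cannot alter a mother curve which decays faster than every exponential, whereas for every $\mu>3$ there are codes whose mother curve has no floor and is strictly lowered by each doubling of the list. The classification for $\mu=2$ remains open.

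## I. Introduction

***Scaling Exponent and Mother Curve.*** A scaling law describes a code of length $N$ and rate $R$, used on a channel of capacity $C$, through an approximation
$$P_e\approx f\bigl(N^{1/\mu}(C-R)\bigr).$$
The *scaling exponent* $\mu$ measures how fast capacity is approached, and the *mother curve* $f$ is the shape of the waterfall [2].

The exponent has been studied intensively. It equals $2$ for random codes [3]. Over the binary erasure channel (BEC), it is about $3.627$ for polar codes under successive cancellation decoding [4], and Reed–Muller codes under MAP decoding have gap to capacity $N^{-1/2+o(1)}$ [5]. Mother curves have been computed one ensemble at a time. The Gaussian tail $Q(x)=\int_x^\infty e^{-u^2/2}du/\sqrt{2\pi}$ appears for random codes, and a different curve appears for cycle codes [2]. Monotonicity of the error event does not restrict the shape: Ahlberg and Steif [6] showed that every distribution function is the scaling limit of some monotone events.

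***List Decoding.*** Mondelli, Hassani, and Urbanke [1] considered linear codes with unbounded minimum distance over binary-input memoryless symmetric channels. For the BEC, their Divide and Intersect bound implies that the mother curves for list sizes $L$ and $2L$ satisfy
$$\tfrac{3}{16}f_L^2\le f_{2L}\le f_L. \tag{1}$$
Hence, a fixed list preserves the exponent. They also observed that for random codes it preserves the whole curve. Two questions remain. Which mother curves can a list decoder have? And when is the room left by (1) actually used?

***Constraints on Error Curves.*** Tillich and Zémor bounded the steepness of the waterfall in terms of the minimum distance, on discrete channels [7] and on the Gaussian channel [8]. Such sharp threshold estimates have been used to pass from list decoding to unique decoding [9], [10]. In matroid theory, the proof of Mason's conjecture [11], [12] shows that the fraction of correctable erasure patterns of weight $j$ is log-concave in $j$, and Huh [13] proved a related result for $h$-vectors. These theorems restrict the error curve, but they do not determine the set of its limits.

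***Contribution of the Present Work.*** We consider MAP list decoding of binary linear codes over the BEC.

The main result holds at finite length and needs no assumption on the code. The probability of correct decoding is *exactly* the Gaussian measure of a dilated symmetric convex body, and each doubling of the list removes two coordinates of the noise. Thus, the inequalities of Gaussian convex geometry apply to erasure decoding.

We then answer the first question for every $\mu>2$. The classification covers all fixed list sizes, as well as growing ones with $\log L=o(N^{\min\{2/\mu,\,1-1/\mu\}})$.

As for the second question, we show that a fixed list can help only if the mother curve is bounded below by an exponential. The observation of [1] on random codes therefore extends to every sequence of linear codes with a Gaussian mother curve. On the other hand, for every $\mu>3$ we construct codes whose whole waterfall, rather than just an error floor, is lowered by each doubling of the list.

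The representation combines two known tools: spaces spanned by products of linear forms, which come from the theory of box splines [14], [15], and Newton–Okounkov bodies [16], [17]. Down-closed bodies of this kind, and the rotation-invariant domains built from them, have been studied in complex geometry [18], [19].

***Organization.*** Section II states the results. The representation is proved in Section III, the classification in Section IV, and the results on fixed lists in Section V. Section VI shows that the binary symmetric channel behaves differently, and Section VII concludes.

## II. Main Results for MAP Decoding with List

Let $\mathcal C$ be a binary linear code of length $N$ and dimension $k\ge1$, used on the $\mathrm{BEC}(\varepsilon)$. Denote by $S$ the set of erased positions and by $\nu=\nu(S)$ the dimension of the subcode supported on $S$. Exactly $2^\nu$ codewords agree with the channel output. As in [1], the decoder with list size $L$ fails when $2^\nu>L$. It suffices to consider $L=2^l$, and we write
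$$P_e(\mathcal C,\varepsilon,2^l)=\mathbb P(\nu>l).$$

### A. Gaussian Representation

A set $\Delta\subset\mathbb R_+^k$ is *down-closed* if $y\in\Delta$ and $0\le y'\le y$, coordinatewise, imply $y'\in\Delta$. Throughout, $E_1,E_2,\dots$ are independent exponential random variables of mean $1$, and $\xi_1,\xi_2,\dots$ are independent standard Gaussians.

**Theorem 1 (Representation - any $L$).** *For every $\mathcal C$ there is a compact, convex, down-closed set $\Delta\subset\mathbb R_+^k$ with nonempty interior such that, for all $t>0$ and $0\le l\le k$,*
$$1-P_e(\mathcal C,e^{-t},2^l)=\mathbb P\bigl((E_1,\dots,E_{k-l},0,\dots,0)\in t\Delta\bigr). \tag{2}$$
*Consequently, there is a norm on $\mathbb R^{2k}$ such that, for all $\varepsilon\in(0,1)$ and $0\le l\le k$,*
$$P_e(\mathcal C,\varepsilon,2^l)=\mathbb P\Bigl(\|(\xi_1,\dots,\xi_{2k-2l},0,\dots,0)\|>\sqrt{2\ln(1/\varepsilon)}\Bigr). \tag{3}$$

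The same proof works over $\mathbb F_q$, with list size $q^l$. For an MDS code one can take $\Delta=\{y\ge0:\sum_j y_j/(N-j+1)\le1\}$, and (2) is Rényi's classical representation of exponential order statistics.

Let $d_j$ be the smallest support size of a $j$-dimensional subcode. Two Gaussian inequalities give the following consequence.

**Corollary 1 (Concavity).** *Let $l<k$ and $p(s)=P_e(\mathcal C,e^{-s^2/2},2^l)$. Then $Q^{-1}(p(s))$ is concave in $s>0$, with derivative at least $\sqrt{d_{l+1}}$. In addition, $\ln(1-p(s))$ is concave in $\ln s$.*

For $l=0$, the bound on the derivative is the erasure bound of [7].

### B. Classification of Mother Curves

**Definition 1 (Scaling law).** Consider codes $\mathcal C_N$ with lengths $N\to\infty$ and rates $R_N\to R\in(0,1)$, decoded with list sizes $2^{l_N}$. A scaling law holds with exponent $\mu>0$ and nonincreasing mother curve $f:\mathbb R\to[0,1]$ if, at every continuity point $z$ of $f$,
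$$\lim_{N\to\infty}P_e\bigl(\mathcal C_N,\,1-R_N-zN^{-1/\mu},\,2^{l_N}\bigr)=f(z).$$

The variable $z$ is the one used in [1]. There the channel is fixed and the rate varies, whereas here the channel varies, as in [2], so that all points of the curve refer to the same code. The bound (1) holds in both conventions. Our statements concern individual codes, not ensemble averages.

**Definition 2 (Admissible curve).** A nonincreasing function $f:\mathbb R\to[0,1]$ is *admissible with edge* $z_0\in[-\infty,+\infty]$ if $f=1$ on $(-\infty,z_0)$ and, on $(z_0,\infty)$, either $f=0$ or $f=Q\circ g$ for a real-valued, concave, nondecreasing function $g$.

**Theorem 2 (Classification).**

1. *For any exponent and any list sizes, every mother curve is admissible.*
2. *Let $\mu>2$, $R\in(0,1)$, and $l_N=o(N^{\min\{2/\mu,\,1-1/\mu\}})$. A function is a mother curve with these parameters if and only if it is admissible with edge $z_0\ge0$. It is then attained by codes whose minimum distance tends to infinity.*
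3. *If $l_N/N^{2/\mu}\to\infty$, a mother curve takes only the values $0$ and $1$ at its continuity points.*

In words, in the range of part 2, list decoders have the same mother curves as unique decoders, and concavity is the only constraint on their shape. For instance, a curve cannot pause at an intermediate level and then fall again. Unless it is a step, it cannot decay faster than every Gaussian tail.

### C. Effect of a Fixed List on a Given Code

**Theorem 3 (Rigidity).** *Suppose that $\mathcal C_N$ obeys a scaling law for $L=1$, with exponent $\mu$ and mother curve $f$. If $e^{cz}f(z)\to0$ as $z\to\infty$ for every $c>0$, then the same scaling law holds for every fixed $L$.*

**Theorem 4 (A list can lower the waterfall).** *Let $\mu>3$ and $R\in(0,1)$. There are $\zeta>0$, positive numbers $\kappa_1,\kappa_2,\dots$ with finite sum $\kappa$, and codes with rate tending to $R$ and minimum distance tending to infinity, with the following property. For every fixed list size $L=2^l$, a scaling law holds with exponent $\mu$, and*
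$$f_L(z)=\mathbb P\Bigl(\sum_{i\ge1}i\,\Pi_i>l\Bigr),\qquad z>0, \tag{4}$$
*where the $\Pi_i$ are independent Poisson variables with means $\kappa_i z^{-\zeta}$.*

In particular, $f_1(z)=1-\exp(-\kappa z^{-\zeta})$ falls continuously from $1$ to $0$. For each $z>0$, the value $f_{2^l}(z)$ decreases strictly in $l$ and tends to $0$.

## III. Proof of the Gaussian Representation

The proof has three steps. The *Count* step expresses the probability of correct decoding through a space of polynomials. The *Repeat* step turns this space into a convex body. The *Slice* step handles the list.

We work over an arbitrary field $\mathbb F$, and all polynomials are formal. For a nonnegative vector $\alpha$, we denote by $|\alpha|$ the sum of its entries.

### A. Count Step: Correctable Patterns as Polynomials

Let $X=(x_1,\dots,x_N)$ be a family of linear forms in $u_1,\dots,u_k$. A generator matrix $G$ gives such a family by $x_i=(uG)_i$. A set $S$ of indices is *correctable* if the forms outside $S$ span all linear forms. Let $P_c(X,\varepsilon)$ be the probability that the erased set is correctable, and define
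$$\mathcal P(X)=\operatorname{span}\{x_S: S\text{ correctable}\},\qquad x_S=\prod_{i\in S}x_i.$$
This space is graded. Let $\mathcal P_j(X)$ be its part of degree $j$.

**Lemma 1 (Hilbert series).** $P_c(X,\varepsilon)=(1-\varepsilon)^k\sum_j\varepsilon^j\dim\mathcal P_j(X)$.

This restates a known formula [14], [15]. A proof is included in Appendix A.

### B. Repeat Step: Construction of the Convex Body

Assume that $X$ spans all linear forms. Order the exponents $\alpha\in\mathbb Z_{\ge0}^k$ lexicographically, comparing $\alpha_k$ first, then $\alpha_{k-1}$, and so on. For a polynomial $P\ne0$, let $v(P)$ be the least exponent occurring in $P$. Then $v(PP')=v(P)+v(P')$.

Let $X^m$ be the family containing $m$ copies of each form, and set
$$A_m=\{v(P):0\ne P\in\mathcal P(X^m)\}.$$
By Gaussian elimination in each degree, $A_m$ has exactly $\dim\mathcal P_j(X^m)$ elements with $|\alpha|=j$.

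**Lemma 2 (Exponent sets).**

1. $A_m+A_{m'}\subset A_{m+m'}$.
2. *$A_m$ contains every $\alpha$ with $|\alpha|<m$, and no $\alpha$ with $|\alpha|>mN$.*
3. *Setting a coordinate of an element of $A_m$ to zero gives an element of $A_m$.*

*Proof.* The union of correctable sets of $X^m$ and $X^{m'}$ is correctable in $X^{m+m'}$. Multiplying polynomials gives part 1.

Fix a basis contained in $X$. Every product in which each basis form appears fewer than $m$ times lies in $\mathcal P(X^m)$. Hence, this space contains all polynomials of degree less than $m$. All its elements have degree at most $mN$, and part 2 follows.

For part 3, let $P=\sum_\beta c_\beta u^\beta\in\mathcal P(X^m)$ and $\alpha=v(P)$. Let $e_i$ be the $i$-th unit vector. The coefficient of $h^{\alpha_i}$ in $P(u+he_i)$ is
$$P'=\sum_{\beta:\,\beta_i\ge\alpha_i}c_\beta\binom{\beta_i}{\alpha_i}u^{\beta-\alpha_ie_i}.$$
Expanding $x_S(u+he_i)$ yields only products over subsets of $S$, and subsets of correctable sets are correctable. Thus $P'\in\mathcal P(X^m)$. The term $\beta=\alpha$ has binomial coefficient $1$, so $v(P')=\alpha-\alpha_ie_i$ in every characteristic. ∎

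Define $\Delta(X)$ as the closure of $\bigcup_m A_m/m$. By part 1, this union is closed under midpoints, so $\Delta(X)$ is convex. By part 2, it is compact and contains the unit simplex. By part 3 and convexity, it is down-closed.

**Lemma 3 (Exponential measure).** *With $E=(E_1,\dots,E_k)$, we have $P_c(X,e^{-t})=\mathbb P(E\in t\Delta(X))$ for all $t>0$.*

*Proof.* Let $q=e^{-t/m}$. If each copy of a form is erased with probability $q$, all $m$ copies are erased with probability $e^{-t}$. Lemma 1 therefore gives, for every $m$,
$$P_c(X,e^{-t})=P_c(X^m,q)=\sum_{\alpha\in A_m}(1-q)^kq^{|\alpha|}=\mathbb P\bigl(\lfloor mE/t\rfloor\in A_m\bigr). \tag{5}$$
Write $\Delta=\Delta(X)$. If $y\notin\Delta$, then $\lfloor my\rfloor\notin A_m$ for large $m$, because $\Delta$ is closed.

Now let $y$ be an interior point of $\Delta$, and pick $\eta\in(0,1)$ such that $y/(1-\eta)$ is also interior. By density, there are $a\ge1$ and $\beta\in A_a$ for which $w=y-(1-\eta)\beta/a$ has positive entries and $|w|<\eta$. Set $n=\lfloor(1-\eta)m/a\rfloor$. For large $m$, the integer vector
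$$\lfloor my\rfloor-n\beta=mw+O(1)$$
is nonnegative, and its sum is less than $\eta m\le m-na$. It thus belongs to $A_{m-na}$. Since $n\beta\in A_{na}$, we obtain $\lfloor my\rfloor\in A_m$.

The boundary of a convex set has measure zero, so the claim follows from (5) by dominated convergence. ∎

### C. Slice Step: Generalization to Any List Size

For $1\le j\le k$, let $X_{[j]}$ be the family obtained from $X$ by setting $u_{j+1}=\dots=u_k=0$.

**Lemma 4 (Sections).** $\Delta(X_{[j]})=\{y\in\mathbb R_+^j:(y,0)\in\Delta(X)\}$.

*Proof.* Let $A'_m$ be the exponent sets of $X_{[j]}$, and let $\bar P$ be the result of setting $u_{j+1}=\dots=u_k=0$ in $P$. By the choice of the order, $\bar P\ne0$ if and only if the last $k-j$ entries of $v(P)$ vanish. In that case, $v(P)=(v(\bar P),0)$.

A correctable set of $X^m$ is correctable for $X_{[j]}^m$. Together with part 3 of Lemma 2, this shows that the projection of $A_m$ on the first $j$ coordinates lies in $A'_m$. The inclusion $\supset$ follows.

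Conversely, every subset of $X^m$ is correctable in $X^{m+1}$. Hence, each element of $\mathcal P(X_{[j]}^m)$ equals $\bar P$ for some $P\in\mathcal P(X^{m+1})$, and $A'_m\times\{0\}\subset A_{m+1}$. For $\alpha\in A'_m$, we deduce that $(n\alpha,0)/(nm+1)\in\Delta(X)$ for all $n$. Letting $n\to\infty$ gives the inclusion $\subset$. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $G$ generate $\mathcal C$. Let $T$ be a $k\times k$ matrix of indeterminates, and let $\mathbb F$ be the field that they generate over $\mathbb F_2$. Take for $X$ the forms given by the columns of $TG$, and set $\Delta=\Delta(X)$.

Let $G'$ consist of the unerased columns of $G$, so that $G'$ has rank $k-\nu$. The first $j$ rows of $TG'$ are independent if and only if $k-\nu\ge j$. Necessity is clear, and sufficiency follows by specializing $T$ so as to select $j$ independent rows of $G'$. Hence, $S$ is correctable for $X_{[k-l]}$ if and only if $\nu(S)\le l$. Lemmas 3 and 4 give (2) for $l<k$, and the case $l=k$ is trivial.

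Now define
$$K=\{w\in\mathbb R^{2k}:(w_1^2+w_2^2,\dots,w_{2k-1}^2+w_{2k}^2)\in\Delta\}.$$
This set is compact and symmetric, and it contains a neighborhood of $0$. It is convex, because the functions $w_{2i-1}^2+w_{2i}^2$ are convex and $\Delta$ is convex and down-closed. Thus $K$ is the unit ball of a norm. Since $\xi_{2i-1}^2+\xi_{2i}^2$ has the law of $2E_i$, (3) follows from (2). ∎

*Proof of Corollary 1.* By (3), $1-p(s)=\gamma(sK')$, where $\gamma$ is the standard Gaussian measure and $K'$ is a symmetric convex body. Ehrhard's inequality [20] states that, for convex sets $A,B$, for $\theta\in[0,1]$, and with $\Phi=1-Q$,
$$\Phi^{-1}\bigl(\gamma(\theta A+(1-\theta)B)\bigr)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$
Applied to two dilates of $K'$, it gives the concavity of $Q^{-1}(p(s))$. As $\varepsilon\to0$, the error probability is $\Theta(\varepsilon^{d_{l+1}})$, so $Q^{-1}(p(s))/s\to\sqrt{d_{l+1}}$. The derivative of a concave function is at least its asymptotic slope.

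The last claim is the theorem of [21]: for a symmetric convex set $K'$, the function $x\mapsto\gamma(e^xK')$ is log-concave. ∎

## IV. Proof of the Classification

In this section and the next, we write
$$D=N^{1/\mu},\qquad\varepsilon_N=1-R_N,\qquad\varepsilon_N(z)=\varepsilon_N-z/D.$$
In the constructions, $R_N=\lfloor NR\rfloor/N$.

### A. Necessary Conditions

Let $s_N(z)=\sqrt{2\ln(1/\varepsilon_N(z))}$. By Taylor expansion, there is $c_R>0$ such that
$$D\,\bigl(s_N(z)-s_N(0)\bigr)\to c_Rz. \tag{6}$$
If $l_N\ge NR_N$ infinitely often, then $f=0$, and parts 1 and 3 of Theorem 2 are trivial. We may therefore apply Corollary 1.

Set $g=Q^{-1}\circ f$ and $z_0=\inf\{z:f(z)<1\}$. For continuity points $z_1<z_2<z_3$ larger than $z_0$, Corollary 1 and (6) give
$$g(z_2)\ge\frac{z_3-z_2}{z_3-z_1}\,g(z_1)+\frac{z_2-z_1}{z_3-z_1}\,g(z_3),$$
where $g(z_1)>-\infty$. If $f$ vanishes somewhere, this inequality forces $f=0$ on $(z_0,\infty)$. Otherwise, $g$ is finite and monotone on this interval, and concave on a dense subset of it. It is then concave on the whole interval, which proves part 1.

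Suppose that $f(z)\in(0,1)$ at a continuity point. Then $g$ is finite at two continuity points $z<z'$. Since $d_{l+1}\ge l+1$, Corollary 1 and (6) yield
$$g(z')-g(z)\ge c_R(z'-z)\limsup_N\sqrt{l_N}/D.$$
This proves part 3.

Finally, we always have $\nu\ge|S|-N\varepsilon_N$. For $z<0$, the right side has mean $|z|N/D$ and standard deviation $O(\sqrt N)$. Under the hypotheses of part 2, it exceeds $l_N$ with probability tending to $1$. Hence, the error probability of any code tends to $1$ for $z<0$, and $z_0\ge0$.

### B. Padding a Short Code

The next lemma allows us to design the curve without regard to the rate.

**Lemma 5 (Padding).** *Let $\mu>2$, and let $\mathcal B_N$ be codes of length $o(N)$ with minimum distance tending to infinity. There are codes $\mathcal C_N$ of length $N$, dimension $\lfloor NR\rfloor$, and minimum distance tending to infinity such that, for every $z>0$,*
$$\sup_L\bigl|P_e(\mathcal C_N,\varepsilon_N(z),L)-P_e(\mathcal B_N,\varepsilon_N(z),L)\bigr|\to0.$$

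*Proof.* Add zero rows to a parity-check matrix of $\mathcal B_N$ until it has $r=N\varepsilon_N$ rows. Then append independent uniform columns until it has $N$ columns. With probability tending to $1$, the matrix has rank $r$.

Call a vector *new* if it is nonzero in some appended position. Each new vector is a codeword with probability $2^{-r}$. Thus, with probability tending to $1$, no new codeword has weight below $\sqrt N$.

Fix $a\in(1/\mu,1/2)$, and erase with probability $\varepsilon_N-N^{-a}$. Averaged over the matrix, the probability that $S$ supports a new codeword is at most $\mathbb E\min\{1,2^{|S|-r}\}$, which tends to $0$. By Markov's inequality, we can choose matrices having the two previous properties for which this probability tends to $0$. By monotonicity, it also tends to $0$ at $\varepsilon_N(z)$ for each $z>0$. When $S$ supports no new codeword, the two codes have the same $\nu$. ∎

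### C. Attaining Every Admissible Curve

The construction uses one group of symbols to supply a Gaussian fluctuation. The other groups respond to changes of the channel on the same scale, but their fluctuations are negligible.

**Lemma 6 (Piecewise linear $g$).** *Let $\mu>2$, $l_N=o(D^2)$, and $g(z)=\min_{1\le j\le J}(a_jz+b_j)$ with $0<a_1<\dots<a_J$. There are codes $\mathcal B_N$ of length $o(N)$, with minimum distance tending to infinity, such that $P_e(\mathcal B_N,\varepsilon_N(z),2^{l_N})\to Q(g(z))$ for all $z$.*

*Proof.* Let the integer $\beta$ tend to infinity so slowly that $\beta^2=o(\ln N)$ and $\beta^2l_N=o(D^2)$. Set $a_0=0$, $\beta_1=\beta$, and $\beta_j=\beta^2$ for $j\ge2$. Define
$$\sigma=\frac{a_1\varepsilon_ND}{\beta},\qquad\lambda_j=\frac{(a_j-a_{j-1})\,\sigma\varepsilon_ND}{\beta_j},\qquad r_j=\lfloor\lambda_1+\dots+\lambda_j+b_j\sigma\rfloor-l_N.$$
Then $\lambda_1=\sigma^2$, and $\sigma\ll\lambda_j\ll\sigma^2$ for $j\ge2$. Since $l_N=o(\sigma^2)$, we have $0<r_1<\dots<r_J$ for large $N$.

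Consider an outer code whose symbols form $J$ groups, the $j$-th of size $\lceil\lambda_j\varepsilon_N^{-\beta_j}\rceil$. Its parity-check matrix has independent columns, and those of group $j$ are uniform in $\mathbb F_2^{r_j}\times\{0\}\subset\mathbb F_2^{r_J}$. Obtain $\mathcal B_N$ by repeating each symbol of group $j$ exactly $\beta_j$ times. The minimum distance is at least $\beta$, and the length is $D^{2+o(1)}=o(N)$.

Let $X_j$ count the symbols of group $j$ all of whose copies are erased. At $\varepsilon_N(z)$, these are independent binomial variables with
$$\mathbb EX_j=\lambda_j-(a_j-a_{j-1})z\sigma+o(\sigma),\qquad\operatorname{Var}X_j\sim\lambda_j.$$
Put $Y=\max_j(X_1+\dots+X_j-r_j)$. The central limit theorem for $X_1$ and Chebyshev's inequality for the other groups show that, in distribution,
$$(Y-l_N)/\sigma\to\xi_1-g(z). \tag{7}$$

For every choice of the matrix, counting dimensions gives $\nu\ge Y$. On the other hand, a nonzero outer word whose support ends in group $j$ is a codeword with probability $2^{-r_j}$. Therefore,
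$$\mathbb E[2^\nu-1\mid S]\le J\,2^Y,\qquad\text{and so}\qquad\mathbb P(\nu>l_N\mid S)\le J\,2^{Y-l_N}.$$
By (7), the error probability is at least $Q(g(z))-o(1)$ for every matrix, and its average is at most $Q(g(z))+o(1)$. It thus converges in probability to $Q(g(z))$.

A diagonal choice of matrices gives convergence at all rational $z$. Monotonicity extends it to all $z$. ∎

*End of the proof of Theorem 2.* Let $f$ be admissible with edge $z_0\ge0$. We claim that there are functions $g_m$ as in Lemma 6 with $Q(g_m(z))\to f(z)$ for all $z\ne z_0$.

- If $z_0=\infty$, take $g_m(z)=z-m$.
- If $f=0$ on $(z_0,\infty)$, take $g_m(z)=m(z-z_0)$.
- Otherwise, fix a dense sequence in $(z_0,\infty)$. Take the minimum of $m(z-z_0)$ and of supporting lines of $g$ at the first $m$ points of the sequence, and add $z/m$.

For each $m$, Lemmas 5 and 6 give codes whose error probability tends to $Q(g_m(z))$ for $z>0$. Letting $m$ grow sufficiently slowly with $N$, we obtain codes with minimum distance tending to infinity whose error probability tends to $f(z)$ at every positive rational $z\ne z_0$. For $z<0$, it tends to $1$ by Section IV-A. Monotonicity gives convergence at all continuity points of $f$. ∎

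## V. Proofs of the Results on Fixed Lists

### A. Proof of Theorem 3: Dilating the Removed Coordinates

**Lemma 7 (A gain forces an exponential tail).** *For $1\le l\le k$, $0<t<t'$, $m\ge1$, and $x>0$,*
$$P_e(\mathcal C,e^{-t-m(t'-t)},1)\ge e^{-mx}\Bigl(P_e(\mathcal C,e^{-t'},1)-P_e(\mathcal C,e^{-t},2^l)-\frac lx\Bigr).$$

*Proof.* The function $\tau(y)=\inf\{a>0:y\in a\Delta\}$ is convex on $\mathbb R_+^k$. Let $T_m$ multiply the last $l$ coordinates by $m$, and define
$$\mathcal A=\{y:\ \tau(y)>t',\ \ \tau(T_0y)\le t,\ \ y_{k-l+1}+\dots+y_k\le x\}.$$
By (2) and Markov's inequality, $\mathbb P(E\in\mathcal A)$ is at least the expression in parentheses. For $y\in\mathcal A$, convexity gives
$$\tau(T_my)\ge\tau(y)+(m-1)\bigl(\tau(y)-\tau(T_0y)\bigr)>t+m(t'-t).$$
A change of variables gives $\mathbb P(E\in T_m\mathcal A)\ge e^{-mx}\,\mathbb P(E\in\mathcal A)$, and the claim follows from (2). ∎

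*Proof of Theorem 3.* A list cannot increase the error probability, so only the lower bound needs proof. Suppose that, at a continuity point $z$ and along a subsequence, the error probability with list size $2^l$ is below $f(z)-3\eta$ for some $\eta>0$. Pick a continuity point $z'>z$ with $f(z')>f(z)-\eta$.

Apply Lemma 7 with $e^{-t}=\varepsilon_N(z)$, $e^{-t'}=\varepsilon_N(z')$, and $x=l/\eta$. For fixed $m$, we have
$$e^{-t-m(t'-t)}=\varepsilon_N\bigl(z+m(z'-z)+o(1)\bigr).$$
Hence, $f(y)\ge\eta e^{-mx}$ whenever $y<z+m(z'-z)$. As $m\ge1$ is arbitrary, $f$ is bounded below by an exponential, which contradicts the hypothesis. ∎

### B. Proof of Theorem 4: Nearly Critical Cycle Codes

A random graph slightly below its critical point has only logarithmically many independent cycles. Yet their expected number changes by a constant when the edge density changes by a polynomially small amount. We take many such graphs, and add enough parity checks to make the failure of each one rare.

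Choose $\eta>0$ and $\omega\in(1,2)$ such that
$$3+\eta+\tfrac12(\omega\ln\omega-\omega+1)<\mu. \tag{8}$$
Set $\zeta=(\omega-1)/2$ and
$$\beta=\lceil\sqrt{\ln D}\rceil,\qquad n=\lceil D^{3+\eta}\rceil,\qquad\Lambda=\tfrac12\ln(\varepsilon_ND/\beta),$$
$$c=\lfloor\omega\Lambda\rfloor,\qquad M=\lfloor e^{\Lambda}c!/\Lambda^c\rfloor.$$
Stirling's formula gives $M=D^{(\omega\ln\omega-\omega+1)/2+o(1)}$.

A *block* is the following random code. Draw a multigraph on $n$ vertices with a Poisson number of edges, of mean $n\varepsilon_N^{-\beta}/2$. Each edge has two independent uniform endpoints and an independent uniform label in $\mathbb F_2^c$. The codewords are the edge sets in which all degrees are even and the labels sum to zero. The bit of each edge is sent $\beta$ times.

Let $\mathcal B_N$ be the direct sum of $M$ independent blocks. Its minimum distance is at least $\beta$, and its expected length is $o(N)$ by (8).

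Fix $z>0$. Given a block, let $p_i$ be the probability that it has $\nu=i$ at erasure probability $\varepsilon_N(z)$, and let $p=\sum_{i\ge1}p_i$. The next two lemmas are proved in Appendices B and C.

**Lemma 8 (Average block).** *There are positive numbers $\kappa_i$, depending only on $\omega$ and with finite sum $\kappa$, such that $M\,\mathbb Ep_i\to\kappa_iz^{-\zeta}$ for $i\ge1$, and $M\,\mathbb Ep\to\kappa z^{-\zeta}$.*

**Lemma 9 (No dominant block).** $M\,\mathbb Ep^2\to0$.

*Proof of Theorem 4.* By these lemmas and Chebyshev's inequality, the sums of $p_i$, of $p$, and of $p^2$ over the $M$ blocks converge in probability to $\kappa_iz^{-\zeta}$, $\kappa z^{-\zeta}$, and $0$, respectively. By a diagonal choice, there are deterministic codes $\mathcal B_N$ of length $o(N)$ for which these limits hold for all $i$ and all rational $z>0$.

The blocks see independent erasures, and their dimensions $\nu$ add. By the Poisson limit theorem, the total converges in distribution to $\sum_i i\,\Pi_i$. This gives (4) for rational $z>0$, and hence for all $z>0$ by monotonicity and continuity.

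Lemma 5 now provides codes of the required rate. Their error probability tends to $1$ for $z<0$ by Section IV-A, and at $z=0$ by monotonicity. ∎

## VI. Further Results for the Binary Symmetric Channel

The results of [1] hold for all binary-input memoryless symmetric channels. We show that admissibility does not extend that far. Here, as in [1], the decoder fails if some other codeword is at least as likely as the transmitted one.

**Theorem 5 (Failure of concavity - BSC).** *There are $p_0\in(0,1/2)$, numbers $D_n\to\infty$, and binary linear codes with minimum distance tending to infinity, whose error probability on the $\mathrm{BSC}(p_0-z/D_n)$ converges for every $z$ to a function that is not admissible.*

In this example $D_n$ is logarithmic in the block length, so it is not a scaling law with finite exponent. It does rule out an identity such as (3) for the BSC under any smooth regular parametrization of the channel.

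*Proof.* Fix a large even integer $m$, and set $p_0=1/(1+2^m)$ and $r=3m/2$. Take an outer code with $r$ parity checks and two types of symbols. Within each type, every vector of $\mathbb F_2^r$ occurs equally often as a column. Symbols of the first type are repeated $2n+1$ times, and those of the second type $2n^2$ times.

Define the *cost* of a symbol as the number of its unflipped copies minus the number of its flipped copies. The decoder fails if and only if some nonempty set of symbols has zero column sum and total cost at most $0$. On the $\mathrm{BSC}(p)$, a symbol repeated $b$ times has cost $j\equiv b\pmod 2$ with probability
$$\binom{b}{(b-j)/2}\bigl(p(1-p)\bigr)^{b/2}\Bigl(\frac{1-p}{p}\Bigr)^{j/2}. \tag{9}$$
Choose the numbers of symbols so that, at $p_0$, the expected numbers with costs $-1$ and $0$ tend to $1$ and $m$, respectively. Set $D_n=n^2(1-2p_0)/(p_0(1-p_0))$ and $y=e^{-z}$.

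By (9), as $n\to\infty$, the numbers of symbols of each cost $j$ converge to independent Poisson variables, and their columns become independent and uniform. The means are $2^{m(j+1)/2}$ for odd $j$ and $my\,2^{mj/2}$ for even $j$. Since the binomial coefficient in (9) is largest at the center, the total negative cost has bounded expectation. Up to an arbitrarily small probability, failure thus depends on finitely many costs. Hence, the error probability converges to its value $f(z)$ in the Poisson model.

Now fix $y<3/2$ and let $m\to\infty$. With probability tending to $1$:

- no symbol has cost below $-1$;
- the symbols of cost $0$ have linearly independent columns, spanning a space $V$ of dimension $(y+o(1))m$;
- there are $(1+o(1))2^m$ symbols of cost $1$.

If no symbol has cost $-1$, the decoder then succeeds. Suppose instead that a symbol with column $h$ has cost $-1$. Each column of cost $1$ lies in $h+V$ with probability $2^{(y-3/2+o(1))m}$. If $y>1/2$, one of them does so with probability tending to $1$, and the decoder fails. If $y<1/2$, with probability tending to $1$ none does and $h\notin V$. In that case the decoder succeeds, provided that only one symbol has cost $-1$.

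Therefore, $1-f\to1/e$ for each $y\in(1/2,3/2)$, whereas $1-f\ge2/e-o(1)$ for $y<1/2$. For large $m$, we have $f<1$ at $y=5/4$, and the values at $y=1,\ 3/4,\ 1/4$ contradict the concavity of $Q^{-1}\circ f$. ∎

## VII. Concluding Remarks

Over the BEC, the MAP list decoding curves of a linear code are the Gaussian measures of the dilated coordinate sections of one convex body. This identity leads to a complete description of the mother curves for $\mu>2$. It also shows that a fixed list can improve only a curve that is bounded below by an exponential, and we have seen that curves without a floor can indeed be improved when $\mu>3$.

Two questions are left open. For $\mu=2$, every mother curve is admissible, but we do not know which admissible curves occur. For $2\le\mu\le3$, we do not know whether a fixed list can lower a mother curve that tends to $0$. In our construction, the value $3$ comes from the critical window of random graphs.

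## Appendix

### A. Proof of Lemma 1

Let $h_X(\varepsilon)=P_c(X,\varepsilon)/(1-\varepsilon)^k$ and $H_X(\varepsilon)=\sum_j\varepsilon^j\dim\mathcal P_j(X)$. Let $b(X)$ be the number of bases contained in $X$. We first show, by induction on the number of forms, that $h_X$ is a polynomial, that $h_X(1)=b(X)$, and that $H_X\ge h_X$ coefficientwise.

If all forms are zero, then $h_X$, $H_X$, and $b(X)$ equal $1$ for $k=0$ and $0$ for $k>0$. Otherwise, pick $x_e\ne0$. Let $X'$ be the family without $x_e$, and let $X''$ be $X'$ reduced modulo $x_e$, which is a family in $k-1$ variables. Conditioning on position $e$ gives
$$h_X=\varepsilon h_{X'}+h_{X''},$$
and similarly $b(X)=b(X')+b(X'')$. Reduction modulo $x_e$ maps $\mathcal P(X)$ onto $\mathcal P(X'')$ and respects degrees. Its kernel contains $x_e\mathcal P(X')$. Thus $H_X\ge\varepsilon H_{X'}+H_{X''}$, which completes the induction.

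It remains to show that $H_X(1)\le b(X)$. Call a correctable set $S$ *reduced* if no $x_e$ with $e\in S$ lies in the span of $\{x_i:i\notin S,\ i<e\}$. If $S$ is not reduced, write $x_e=\sum_ic_ix_i$, summing over such indices $i$ with $c_i\ne0$. Then
$$x_S=\sum_ic_i\,x_{(S\setminus\{e\})\cup\{i\}}.$$
Each set on the right is correctable and has a smaller sum of indices. Hence, the products over reduced sets span $\mathcal P(X)$.

For a reduced set $S$, select a basis $B$ greedily from its complement, in increasing order of the indices. Then
$$S=\bigl\{e:x_e\notin\operatorname{span}\{x_i:i\in B,\ i\le e\}\bigr\}.$$
Thus $B$ determines $S$, and there are at most $b(X)$ reduced sets. ∎

### B. Proof of Lemma 8

Call an edge erased if all its copies are. The number of erased edges is Poisson with mean $n\theta/2$, where $\theta=(\varepsilon_N(z)/\varepsilon_N)^\beta$. Note that
$$-\tfrac12\ln(1-\theta)=\Lambda-\tfrac12\ln z+o(1),\qquad n(1-\theta)^3\to\infty. \tag{10}$$

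*Number of cycles.* Give the erased edges independent uniform arrival times in $[0,\theta]$. Call an edge *internal* if its endpoints are already connected when it arrives. The number $\rho$ of internal edges is the dimension of the cycle space of the erased graph.

Internal edges do not change the components. Hence, as in the usual treatment of surplus edges (see, e.g., [22]), conditionally on the other erased edges and their arrival times, $\rho$ is Poisson with mean
$$A=\frac12\int_0^\theta\chi_s\,ds.$$
Here $n\chi_s$ is the sum of the squared component sizes at time $s$.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The number of even subgraphs is $\mathbb E_\sigma\prod_{ab}(1+\sigma_a\sigma_b)$, where the product runs over the erased edges. Therefore,
$$\mathbb Ee^A=\mathbb E2^\rho=\mathbb E\exp\Bigl(\frac{\theta}{2n}\Bigl(\sum_a\sigma_a\Bigr)^2\Bigr)=\mathbb E\cosh^n\bigl(\xi_1\sqrt{\theta/n}\bigr)\le(1-\theta)^{-1/2}. \tag{11}$$

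The components at time $s$ are those of the Erdős–Rényi graph $G(n,q)$ with $q=1-e^{-s/n}$. Janson and Luczak [23, Theorem 1.1] proved that, uniformly for $nq<1$,
$$\mathbb E\chi=\frac1{1-nq}\Bigl(1+O\Bigl(\frac1{n(1-nq)^3}\Bigr)\Bigr).$$
Since $nq=s-O(1/n)$, integration and (10) give $\mathbb EA\ge-\frac12\ln(1-\theta)-o(1)$.

Put $U=A+\frac12\ln(1-\theta)$. By (11), $\mathbb E[e^U-1-U]\to0$, so $U\to0$ in probability. As $\mathbb Ee^U\le1$, it follows that $e^U\to1$ in $L^1$. Consequently,
$$A-\Lambda\to-\tfrac12\ln z\ \text{ in probability},\qquad e^{A-\Lambda}\ \text{ is uniformly integrable}. \tag{12}$$

*Effect of the labels.* Given $\rho=c+j$, the variable $\nu$ is the dimension of the kernel of a uniform binary $c\times(c+j)$ matrix. For each fixed integer $j$, its law converges as $c\to\infty$ to a probability distribution $\pi_j$, with $\pi_j(i)>0$ for $i\ge\max\{j,0\}$ [24, Theorem 3.2.1]. By the union bound,
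$$\mathbb P(\nu\ge1\mid\rho)\le\phi(\rho),\qquad\text{where }\phi(x)=\min\{1,2^{x-c}\}.$$

For any convergent sequence $a_N\to a$, the definition of $M$ gives
$$M\,\mathbb P\bigl(\mathrm{Poi}(\Lambda+a_N)=c+j\bigr)\to e^{(\omega-1)a}\omega^{-j}.$$
Fix $1<\omega_1<\omega<\omega_2<2$. Ratios of consecutive Poisson probabilities show that, for large $N$, the left side is $O(\omega_1^{-j})$ for $j\ge0$ and $O(\omega_2^{-j})$ for $j<0$. These bounds are summable against $\min\{1,2^j\}$. By dominated convergence,
$$M\,\mathbb P(\nu=i\mid A=\Lambda+a_N)\to e^{(\omega-1)a}\kappa_i,\qquad\kappa_i=\sum_{j\in\mathbb Z}\omega^{-j}\pi_j(i), \tag{13}$$
for $i\ge1$. The same holds for the event $\nu\ge1$, with $\kappa=\sum_{i\ge1}\kappa_i<\infty$ in place of $\kappa_i$.

Let $\psi(x)=\mathbb E\phi(\mathrm{Poi}(x))$. The same bounds give $M\psi(\Lambda)=O(1)$. The function $\psi$ is increasing, and $\phi(x+1)\le2\phi(x)$ implies $\psi(\Lambda+a)\le e^a\psi(\Lambda)$ for $a\ge0$. Hence $M\psi(A)=O(1+e^{A-\Lambda})$, which is uniformly integrable by (12). Since $\psi(A)$ dominates $\mathbb P(\nu\ge1\mid A)$, we may average (13) over $A$. The lemma follows from (12). ∎

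### C. Proof of Lemma 9

We keep the notation of Appendix B and set $\delta=\varepsilon_N(z)^\beta$, so that $\delta\Lambda\to0$. The quantity $\mathbb Ep^2$ is the probability that one random block fails under two independent erasure patterns. Let $F,F'$ be the two sets of erased edges. Let $V,V'$ be their cycle spaces, with dimensions $\rho,\rho'$.

The labels define a uniformly random linear map from edge sets to $\mathbb F_2^c$, and failure means that this map is not injective on the cycle space. The intersection $V\cap V'$ is the cycle space of $F\cap F'$. By (11), with $\theta\delta$ in place of $\theta$, its expected size is at most $2$ for large $N$. Hence, the map fails to be injective on $V\cap V'$ with probability at most $2^{-c}$.

Condition on the graph, on $F$ and $F'$, and on an injective restriction of the map to $V\cap V'$. The restrictions to $V$ and $V'$ are then independent, and each vector outside the intersection has a uniform image. Therefore,
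$$\mathbb Ep^2\le2^{-c}+\mathbb E[\phi(\rho)\phi(\rho')]. \tag{14}$$
We have $M2^{-c}\to0$, because $\omega\ln\omega-\omega+1<\omega\ln2$.

Let $\rho''$ be the dimension of the cycle space of $F'$ after the internal edges of $F$ are removed. We have $\rho''\le\rho'$, and $\rho'/\Lambda\to1$ in probability by (12). Since $\omega>1$, it follows that $\phi(\rho'')\to0$ in probability.

Let $\mathcal G$ record the edges of $F'\setminus F$, together with the non-internal edges of $F$, their arrival times, and their membership in $F'$. It determines $A$ and $\rho''$. Given $\mathcal G$, the variable $\rho$ is Poisson with mean $A$, and each internal edge lies in $F'$ with probability $\delta$. If none does, then $\rho'=\rho''$. Moreover,
$$\mathbb E[\rho\,\phi(\rho)\mid\mathcal G]=A\,\mathbb E[\phi(\rho+1)\mid\mathcal G]\le2A\psi(A).$$
Consequently,
$$M\,\mathbb E[\phi(\rho)\phi(\rho')\mid\mathcal G]\le M\psi(A)\,\min\{1,\ \phi(\rho'')+2A\delta\}.$$
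The factor $M\psi(A)$ is uniformly integrable, and the minimum is bounded and tends to $0$ in probability. The expectation of their product thus tends to $0$, and (14) gives the claim. ∎
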